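\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\abf{{\bf a}}
\def\dbf{{\bf d}}
\def\pbf{{\bf p}}
\def\ubf{{\bf u}}
\def\Ac{{\cal A}}
\def\Cc{{\cal C}}
\def\Dc{{\cal D}}
\def\Gc{{\cal G}}
\def\Kc{{\cal K}}
\def\Sc{{\cal S}}
\def\Tc{{\cal T}}
\def\E{{\mathbb E}}
\def\Q{{\mathbb Q}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{myDef}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Exact Memory-Rate Tradeoff for Nearly Full Caches with Uncoded Placement under Arbitrary File Popularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum average delivery rate of caching with uncoded placement, for $N$ files, $K$ users and cache size $M$. For every $N$, $K$ and popularity distribution, we determine this rate exactly when $N-M\le\max\{\frac12,1-\frac{N-1}{K}\}$. It is the value of a linear program of size $O(NK)$, and it equals the known lower bound for uncoded placement. The main tool is a delivery scheme that codes across subfiles cached by different numbers of users. Under an ordering condition on the placement, the scheme is optimal however many requests are redundant. For three files and many users, we show that the known bound can fail just below $M=N-1$. When $m$ files share the lowest popularity, we also treat the range $N-M\le m/2$. There, the same program is exact for distinct requests. For independent requests, it is within a factor $1+2/\nu$ of the optimum for all $K$, where $\nu$ is the size of the smallest class of equally popular files. Finally, we show that an optimal placement may need $N$ different file groups.
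\end{abstract}

\section{Introduction}
Coded caching \cite{MAN} lowers the load of a shared link by letting one transmission serve several users with different cache contents. When all files are equally popular, its memory-rate tradeoff under uncoded placement is known \cite{WTP,YMA}. The optimal average rate is attained by the Modified Coded Caching Scheme (MCCS) of \cite{YMA}, which omits the messages that become redundant when users request the same file.

Less is known under nonuniform file popularity. File grouping gives approximate characterizations \cite{NM,Ji,ZLW,HKD}, and the placement has been optimized for fixed delivery schemes \cite{Jin,DY,SLB}. Sahraei, Quinton and Gastpar \cite{SQG} gave a lower bound for any uncoded placement and proved that it is tight for two files. Deng and Dong \cite{DD,DDJ} wrote this bound as a linear program (LP), called {\bf P1}, and showed that the optimized MCCS attains it for two users. For more users, they compared the MCCS with a bound {\bf P2} that applies only to popularity-first placements. The two agree for distinct requests, while zero-padding may leave a gap when requests are redundant.

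Two difficulties stand in the way of an exact tradeoff for general $N$ and $K$. First, a good placement may store the bits of different files at different numbers of users. The MCCS never combines such bits in one message. Second, a scheme that does combine them must keep the linear dependencies among messages that make redundant requests free of cost. The scheme of \cite{SQG} meets both requirements for two files.

In this paper, we construct a delivery scheme that meets both for any number of files, provided that the placement satisfies an explicit ordering condition (Theorem~\ref{thm:chain}). We then prove the following results, all for uncoded placement.
\begin{itemize}
\item For arbitrary $N$, $K$ and popularity, we find the exact tradeoff when $N-M\le\max\{\frac12,1-\frac{N-1}{K}\}$ (Theorem~\ref{thm:main}). The bound {\bf P1} is tight in this range and reduces to an LP of size $O(NK)$.
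\item If $m$ files share the lowest popularity and $N-M\le m/2$, the same LP is exact for distinct requests. For independent requests it is tight within a factor $1+2/\nu$, where $\nu$ is the size of the smallest popularity class (Theorem~\ref{thm:classes}). The numbers of users and classes are arbitrary.
\item For $N=3$ and large $K$, {\bf P1} is tight for every popularity when $M\ge2+2/K$, but not when $M=2-4/K$ (Theorem~\ref{thm:limit}).
\item For every $N$, there are instances in which an optimal placement must give all $N$ files different amounts of memory (Proposition~\ref{prop:groups}). The optimized MCCS needs at most three file groups \cite{DDJ}.
\end{itemize}
These results concern large caches. We do not determine the whole tradeoff curve.

Several ingredients come from earlier work. The messages that our scheme starts from are signed versions of those of \cite{YMA}, as in \cite{WSJTC}. Joining exterior powers of different degrees is similar in spirit to the storage codes of \cite{EM,DLW}. For distinct requests we move bits into messages for smaller user sets, as in \cite{RWM,IZY}. The latter paper also solves a large-memory regime, for the peak rate with unequal cache sizes.

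\section{System Model}\label{sec:model}
A server holds $N$ independent files $W_1,\ldots,W_N$, each of $F$ uniform bits. It is connected by an error-free shared link to the users $\Kc=\{1,\ldots,K\}$, where $K\ge2$. Each user caches at most $MF$ bits of the files, without coding. Let $W_{n,\Sc}$ be the part of $W_n$ cached by exactly the users in $\Sc$. We call $|\Sc|$ the \emph{level} of this subfile.

The popularities are $p_1\ge\cdots\ge p_N>0$. A \emph{popularity class} is a maximal set of equally popular files. We write $m$ for the size of the least popular class and $\nu$ for the smallest class size. Both equal $1$ when the popularities are all different.

User $k$ requests file $d_k$. The demand vector is $\dbf$, and $\Dc$ is the set of requested files. We consider the two request models of \cite{DD}.
\begin{itemize}
\item \emph{Independent requests:} the $d_k$ are i.i.d.\ with distribution $\pbf$.
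\item \emph{Distinct requests:} $K\le N$, and this distribution is conditioned on $|\Dc|=K$.
\end{itemize}
The server broadcasts a function $X_\dbf$ of the files, of length $R(\dbf)F$ bits. Every user must recover its file from $X_\dbf$ and its cache. Let $R^*(M)$ be the infimum of $\E[R(\dbf)]$, as $F\to\infty$, over all uncoded placements and all delivery schemes, linear or not.

Let $a_{n,l}$ be the average of $|W_{n,\Sc}|/F$ over the sets of size $l$. The vector $\abf=(a_{n,l})$ is nonnegative and satisfies
\begin{align}
\sum_{l=0}^K\binom Kl a_{n,l}&=1\quad\text{for all }n,\label{eq:part}\\
\sum_{n=1}^N\sum_{l=1}^K\binom{K-1}{l-1}a_{n,l}&\le M.\label{eq:mem}
\end{align}
Conversely, each such vector defines a placement with $|W_{n,\Sc}|=a_{n,|\Sc|}F$, up to rounding, which we call the placement $\abf$. Our converse bounds do not assume this symmetry.

Write $(x)_i=x(x-1)\cdots(x-i+1)$, and let $\binom{b}{c}=0$ unless $0\le c\le b$. For $1\le i\le K$, define
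\begin{equation}\label{eq:f}
f_i(v)\triangleq\frac{(v)_i}{(K)_i},\qquad v=0,\ldots,K,
\end{equation}
and extend $f_i$ to $[0,K]$ by linear interpolation. Each $f_i$ is convex and nondecreasing, and $f_{i+1}\le f_i$. Let $U_n$ be the number of users that do not cache a uniformly chosen bit of $W_n$. Then
\begin{equation}\label{eq:mu}
\mu_{n,i}\triangleq\sum_{l}\binom{K-i}{l}a_{n,l}=\E[f_i(U_n)]
\end{equation}
is the average fraction of $W_n$ that is missing from all of $i$ users. Constraint \eqref{eq:mem} is equivalent to $\sum_n\E[U_n]\ge K(N-M)$.

\section{Coded Delivery Across Subfile Levels}\label{sec:delivery}

\subsection{Delivery with Redundant Requests}
\begin{myDef}[Chain]\label{def:chain}
A list $(n_1,\ldots,n_r)$ of $r\le K$ different files is a \emph{chain} for the placement $\abf$ if
\begin{equation}\label{eq:chain}
\sum_{l=0}^{t}\binom{K-i}{l-j}\big(a_{n_{i-1},l}-a_{n_i,l}\big)\ge0
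\end{equation}
for all $1\le j<i\le r$ and $0\le t\le K$.
\end{myDef}

\begin{theorem}\label{thm:chain}
Suppose that the files requested in $\dbf$ can be listed as a chain $(n_1,\ldots,n_r)$ for $\abf$. Then, as $F\to\infty$, a linear delivery scheme achieves the rate $\sum_{i=1}^r\mu_{n_i,i}$, however many users request each file.
\end{theorem}

We prepare the proof with two reductions. For the requested files, \eqref{eq:part}, \eqref{eq:chain} and nonnegativity define a polytope with rational vertices, and the claimed rate is linear in $\abf$. By splitting the subfiles, we may therefore assume that $\abf$ is rational.

We may also treat each file as $F$ symbols of $\Q$, with $F$ suitably divisible. Indeed, the identities between a rational linear encoder and its linear decoders remain true modulo any prime that divides none of their denominators. Writing long binary subfiles over that prime field costs $o(F)$ bits.

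\subsubsection{Notation}
Let $\Lambda=\bigoplus_l\Lambda^l$ be the exterior algebra of $\Q^K$. Its basis elements $e_\Sc$, $\Sc\subseteq\Kc$, are the ordered wedge products of the unit vectors $e_k$. For a linear functional $\varphi$ on $\Q^K$, let $\iota_\varphi$ be contraction by $\varphi$. Contractions lower the degree by one, anticommute, and satisfy
\begin{equation}\label{eq:leib}
\iota_\varphi(x\wedge w)=\varphi(x)\,w-x\wedge\iota_\varphi w,\qquad x\in\Q^K.
\end{equation}
Let $\iota_k$ be contraction by the $k$th coordinate. Its kernel and its image are both
$\Lambda_k\triangleq\mathrm{span}\{e_\Sc:k\notin\Sc\}$.

Let $\Gc_i$ be the set of users requesting file $n_i$, and put $x_i=\sum_{k\in\Gc_i}e_k$. These vectors are linearly independent. Let $J_i$ be the ideal of $\Lambda$ generated by $x_1,\ldots,x_i$, with $J_0=0$. Since $\Lambda/J_i$ is an exterior algebra on $K-i$ generators,
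\begin{equation}\label{eq:dim}
\dim(J_i\cap\Lambda^{l+1})-\dim(J_{i-1}\cap\Lambda^{l+1})=\binom{K-i}{l}.
\end{equation}

A level-$l$ subfile of file $n_i$ is a vector in $B_{i,l}\triangleq\Q^{a_{n_i,l}F}$. For a graded subspace $Y\subseteq\Lambda$ and $c\in\{0,1\}$, put
\[
Y[i,c]\triangleq\bigoplus_{l=0}^K\,(Y\cap\Lambda^{l+c})\otimes B_{i,l}.
\]
We identify file $n_i$ with $w_i=\sum_\Sc e_\Sc\otimes W_{n_i,\Sc}\in\Lambda[i,0]$. Wedge products and contractions act on the first factor. The part of this file cached by user $k$ is then $\iota_kw_i$, up to signs.

\subsubsection{Links Between Consecutive Files}
For $2\le i\le r$, an \emph{$i$-link} is a sum of maps of the form
\begin{equation}\label{eq:link}
\iota_{\varphi_1}\cdots\iota_{\varphi_{l-l'}}\otimes\beta,\qquad l'\le l.
\end{equation}
Here all the functionals vanish on $x_1,\ldots,x_{i-1}$, and $\beta:B_{i,l}\to B_{i-1,l'}$ is linear. The map \eqref{eq:link} is zero on the summands with index other than $l$. The $i$-links form a finite-dimensional vector space. By \eqref{eq:leib}, they map $J_{i-1}[i,c]$ into $J_{i-1}[i-1,c]$.

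We need links that lose no information for the users of later files. They come from the following standard Lefschetz-type isomorphism.

\begin{lemma}\label{lem:lef}
Let $Q$ be a rational vector space with a finite basis $(b_\alpha)$. Let $\epsilon_\alpha$ be the wedge product with $b_\alpha$, and let $\partial_\alpha$ be contraction by the dual basis vector. Put $L=\sum_\alpha\partial_\alpha\otimes\epsilon_\alpha$. For $0\le s'\le s\le\dim Q$, the map
\[
L^{s-s'}:\Lambda^s(Q)\otimes\Lambda^{s'}(Q)\to\Lambda^{s'}(Q)\otimes\Lambda^{s}(Q)
\]
is bijective.
\end{lemma}
\begin{IEEEproof}
Put $L'=\sum_\alpha\epsilon_\alpha\otimes\partial_\alpha$ and $H=LL'-L'L$. In $H$, the terms with two different indices cancel, because the operators anticommute in both factors. Since $\partial_\alpha\epsilon_\alpha=1-\epsilon_\alpha\partial_\alpha$, the other terms give
\[
H=\sum_\alpha\big(1\otimes\epsilon_\alpha\partial_\alpha-\epsilon_\alpha\partial_\alpha\otimes1\big).
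\]
Thus $H$ acts on $\Lambda^b(Q)\otimes\Lambda^c(Q)$ as the scalar $c-b$. It follows that $[H,L]=2L$ and $[H,L']=-2L'$, so we have a representation of $\mathfrak{sl}_2$. In every finite-dimensional representation in characteristic zero, $L^d$ maps the $(-d)$-eigenspace of $H$ bijectively onto the $d$-eigenspace \cite[Sec.~7]{Hum}. Take $d=s-s'$, and note that $L$ preserves the total degree $b+c$.
\end{IEEEproof}

\begin{lemma}\label{lem:link}
Under \eqref{eq:chain}, for each $2\le i\le r$ there is an $i$-link $\theta_i$ that is injective on $(J_{i-1}\cap\Lambda_k)[i,0]$ for every $k\in\Gc_i\cup\cdots\cup\Gc_r$.
\end{lemma}
\begin{IEEEproof}
Fix such a user $k$. The space $P=\mathrm{span}(x_1,\ldots,x_{i-1})$ lies in $\mathrm{span}\{e_{k'}:k'\ne k\}$. Choose a complement $Q$ of $P$ in that span, so that $\dim Q=K-i$. Then
\[
J_{i-1}\cap\Lambda_k=\bigoplus_{j=1}^{i-1}\Lambda(Q)\wedge\Lambda^j(P).
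\]
The contractions in \eqref{eq:link} act only on the factor $\Lambda(Q)$. Hence a link preserves $j$. On the $j$th summand it acts as $\dim\Lambda^j(P)$ copies of one map
\begin{equation}\label{eq:piece}
\bigoplus_l\Lambda^{l-j}(Q)\otimes B_{i,l}\to\bigoplus_{l'}\Lambda^{l'-j}(Q)\otimes B_{i-1,l'}.
\end{equation}

We first make \eqref{eq:piece} injective for one pair $(k,j)$. Put $D_l=\binom{K-i}{l-j}$, and discard the levels with $D_l=0$. By \eqref{eq:chain}, a greedy assignment in increasing order of $l$ gives rational numbers $c_{l,l'}\ge0$, for $l'\le l$, such that
\[
\sum_{l'}c_{l,l'}=D_l\,a_{n_i,l},\qquad\sum_{l}c_{l,l'}\le D_{l'}\,a_{n_{i-1},l'}.
\]
For each pair $(l,l')$, take $c_{l,l'}F/(D_lD_{l'})$ copies of $\Lambda^{l'-j}(Q)$ inside $B_{i,l}$. Take equally many copies of $\Lambda^{l-j}(Q)$ inside $B_{i-1,l'}$. By the displayed relations, the copies in each space can be chosen independent, and those in $B_{i,l}$ span it. Pair up the copies, and on each pair use the bijection of Lemma~\ref{lem:lef} with $s=l-j$ and $s'=l'-j$. The result is an injective map \eqref{eq:piece}. It comes from an $i$-link, because every functional on $Q$ extends by zero on $P$ and $e_k$.

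So, for each pair $(k,j)$, some maximal minor of \eqref{eq:piece} is a nonzero polynomial on the space of $i$-links. The product of these finitely many polynomials is nonzero at some rational point. This point is the required $\theta_i$.
\end{IEEEproof}

\subsubsection{Encoding and Decoding}
\mbox{}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}]
Let $V=\bigoplus_{i=1}^rJ_i[i,1]$. Let $Z\subseteq V$ be the subspace of vectors
\begin{equation}\label{eq:Z}
(z_i-\theta_{i+1}z_{i+1})_{i=1}^r,\qquad z_i\in J_{i-1}[i,1].
\end{equation}
Here $z_1=0$, and the term $\theta_{r+1}z_{r+1}$ is absent. The server sends the class of
\[
(x_1\wedge w_1,\ldots,x_r\wedge w_r)
\]
in $V/Z$. The vector \eqref{eq:Z} determines $z_r,z_{r-1},\ldots,z_2$ in turn, so $\dim Z=\sum_i\dim J_{i-1}[i,1]$. By \eqref{eq:dim}, the number of transmitted symbols is $\dim(V/Z)=F\sum_i\mu_{n_i,i}$.

Consider a user $k\in\Gc_b$. By linearity, it suffices to show that $w_b=0$ whenever the transmission and the cache of this user are both zero. In that case $\iota_kw_i=0$ for all $i$, and
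\[
x_i\wedge w_i=z_i-\theta_{i+1}z_{i+1}
\]
for some $z_i$ as in \eqref{eq:Z}.

Let $\sigma$ multiply each summand with index $l$ by $(-1)^l$, and put $\theta'_i=\sigma\theta_i\sigma$. Since contractions anticommute, $\iota_k\theta_i=\theta_i'\iota_k$. The map $\theta'_i$ is injective on the same subspaces of Lemma~\ref{lem:link} as $\theta_i$. Put $y_i=\iota_kz_i$. Applying $\iota_k$ and using \eqref{eq:leib}, we obtain
\[
y_i-\theta'_{i+1}y_{i+1}=\begin{cases}w_b,&i=b,\\0,&i\ne b.\end{cases}
\]
Going down from $i=r$ gives $y_i=0$ for $i>b$, and then $y_b=w_b$.

For $2\le i\le b$, the $k$th coordinates of $x_1,\ldots,x_{i-1}$ vanish, so $y_i\in(J_{i-1}\cap\Lambda_k)[i,0]$. Moreover, $\theta'_iy_i=y_{i-1}$. Starting from $y_1=0$, Lemma~\ref{lem:link} gives $y_2=\cdots=y_b=0$. Hence $w_b=0$.
\end{IEEEproof}

\begin{Remark}
If all files have the same placement, the identity maps serve as links. The server then sends $\sum_ix_i\wedge w_i$, whose coordinates are the signed messages of \cite{WSJTC}. General links replace zero-padding and also move symbols between levels. We make no attempt to keep the field or the subpacketization small.
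\end{Remark}

\subsection{Placements with One Level per File}
For an integer $0\le v\le K$, we say that a file has \emph{deficiency} $v$ if it is split evenly over the user sets of size $K-v$. Every bit of such a file is missing from exactly $v$ caches. Fix $i$ users. The fraction of the file that is cached by $j$ specified users among them, and not by the other $i-j$, is
\begin{equation}\label{eq:g}
g_{i,j}(v)\triangleq\frac{\binom{K-i}{K-v-j}}{\binom{K}{K-v}}=\frac{(v)_{i-j}\,(K-v)_j}{(K)_i}.
\end{equation}

\begin{lemma}\label{lem:pure}
Let the files $n_1,\ldots,n_r$, $r\le K$, have deficiencies $v_1\ge\cdots\ge v_r$. They form a chain if
\begin{equation}\label{eq:pure}
(i-1)v_{i-1}+v_i\le K\quad\text{whenever }v_{i-1}>v_i\ge1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $v=v_{i-1}$ and $v'=v_i$. The level of $n_{i-1}$ is at most that of $n_i$. So \eqref{eq:chain} holds for all $t$ if $g_{i,j}(v)\ge g_{i,j}(v')$. This is clear if $v=v'$ or $v'=0$.

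Otherwise, \eqref{eq:pure} gives $K-v'\ge jv$. The ratio $(K-v)_j/(K-v')_j$ is the probability that a random $j$-subset of $K-v'$ elements avoids $v-v'$ given elements. By the union bound, it is at least
\[
1-\frac{j(v-v')}{K-v'}\ge\frac{v'}{v}.
\]
Together with $(v)_{i-j}\ge(v/v')(v')_{i-j}$, this proves the claim.
\end{IEEEproof}

\emph{Example:} Let five users request three files with deficiencies $3,2,1$, each file at least once. Condition \eqref{eq:pure} holds, so the rate $f_1(3)+f_2(2)+f_3(1)=7/10$ is achievable. With this placement, each message of the MCCS involves only one file, and its rate is at least $6/5$.

\subsection{Delivery That Ignores Redundancy}
A weaker condition suffices if every user is served as though its request were distinct.

\begin{lemma}\label{lem:xor}
Number the users so that the deficiencies of their requested files satisfy $v_1\ge\cdots\ge v_K$. Suppose that $v_i+v_k\le K$ whenever $v_i\ne v_k$. Then the rate $\sum_{i=1}^Kf_i(v_i)$ is achievable, even if some requests coincide.
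\end{lemma}
\begin{IEEEproof}
Put $t_i=K-v_i$. For each $i$ and each set $\Tc$ with $\min\Tc=i$ and $|\Tc|=t_i+1$, start a message with $W_{d_i,\Tc\setminus\{i\}}$. These messages have total rate $\sum_if_i(v_i)$.

User $k$ still needs the subfiles $W_{d_k,\Sc}$ with $k\notin\Sc$ and $\min\Sc=i<k$. Fix a pair $(i,k)$ for which such subfiles exist. Then $1\le v_k<K$, so the hypothesis gives $1\le t_i\le t_k$. Split each of these subfiles evenly over the sets $\Tc=\Sc'\cup\{k\}$ with $i\in\Sc'\subseteq\Sc$ and $|\Sc'|=t_i$.

By symmetry, all messages with $\min\Tc=i$ and $k\in\Tc$ receive the same amount from user $k$. The total amount is $g_{i+1,1}(v_k)$, and the total length of these messages is $g_{i+1,1}(v_i)$. Now
\[
g_{i+1,1}(v)=v(K-v)\,(v-1)_{i-1}/(K)_{i+1},
\]
and the hypothesis gives $v_i(K-v_i)\ge v_k(K-v_k)$. So the pieces fit. For each $k$, concatenate the pieces assigned to $\Tc$, pad them with zeros, and XOR them onto the message for $\Tc$. Each user in $\Tc$ caches all the terms meant for the others, and hence recovers its own.
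\end{IEEEproof}

\section{Converse Bound for Uncoded Placement}\label{sec:converse}
We first recall the bound of \cite{SQG,DD}. We include its short proof, since we need it for both request models and reuse its steps in Section~\ref{sec:limit}.

Fix $\dbf$. For a set $\Ac$ of subfiles, let $\|\Ac\|$ be their total size divided by $F$, and let
\[
h(\Ac)\triangleq H(X_\dbf\mid\text{all subfiles outside }\Ac)/F.
\]
Then $0\le h(\Ac)\le R(\dbf)$. Let $\Ac_k'$ and $\Ac_k''$ be the subfiles in $\Ac$ not cached by user $k$ that belong, respectively, to file $d_k$ and to the other files. Condition further on the cache of user $k$. Then $X_\dbf$ determines $\Ac'_k$, and the chain rule gives
\begin{equation}\label{eq:peel}
h(\Ac)\ge\|\Ac'_k\|+h(\Ac''_k).
\end{equation}

\begin{lemma}[\cite{SQG,DD}]\label{lem:P1}
In both request models, $R^*(M)$ is at least the value $R_1(M)$ of
\[
\textrm{\bf P1}:\quad\min_{\abf\ge0}\ \E\Big[\max_\pi\sum_{i=1}^{|\Dc|}\mu_{\pi(i),i}\Big]\quad\text{s.t. }\eqref{eq:part},\eqref{eq:mem},
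\]
where $\pi$ ranges over the orderings of $\Dc$.
\end{lemma}
\begin{IEEEproof}
Fix $\dbf$ and $\pi$, and choose a user $k_i$ requesting $\pi(i)$ for each $i$. Apply \eqref{eq:peel} to $k_1,k_2,\ldots$ in turn, starting from all subfiles. Step $i$ contributes the fraction of file $\pi(i)$ that is missing from all of $k_1,\ldots,k_i$. Its average over all permutations of the users is $\mu_{\pi(i),i}$. Permuted demand vectors are equally likely, so the claim follows by choosing the best $\pi$ for each $\Dc$.
\end{IEEEproof}

We now derive a simpler bound. For $1\le i\le K$, let
\[
\omega_{n,i}\triangleq\Pr\big[n\in\Dc,\ |\Dc\cap\{n,\ldots,N\}|=i\big],
\]
and put $\Phi_n(u)\triangleq\sum_i\omega_{n,i}f_i(u)$. Let $R_3(M)$ be the value of
\begin{align*}
\textrm{\bf P3}:\quad\min_{\ubf}\ &\sum_{n=1}^N\Phi_n(u_n)\\
\text{s.t. }\ &0\le u_1\le\cdots\le u_N\le K,\\
&u_n=u_{n+1}\ \text{ if }p_n=p_{n+1},\\
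&u_1+\cdots+u_N=K(N-M).
\end{align*}
Equivalently, the objective is $\E\big[\sum_if_i(u_{n_i})\big]$, where $n_1>n_2>\cdots$ are the requested files.

\begin{lemma}\label{lem:P3}
In both request models, $R_1(M)\ge R_3(M)$ for all $0\le M\le N$.
\end{lemma}
\begin{IEEEproof}
For $\ubf\in[0,K]^N$, put
\[
\Psi_\Dc(\ubf)=\max_\pi\sum_if_i(u_{\pi(i)}),\qquad\Psi(\ubf)=\E[\Psi_\Dc(\ubf)].
\]
Each $\Psi_\Dc$ is convex, nondecreasing and symmetric in the variables indexed by $\Dc$. By \eqref{eq:mu} and Jensen's inequality, the objective of {\bf P1} is at least $\Psi(\ubf)$ with $u_n=\E[U_n]$. We modify $\ubf$ in three steps, none of which increases $\Psi$.

First, decrease coordinates until their sum is $K(N-M)$.

Second, sort the coordinates by exchanges. Suppose that $n<n'$ and $u_n>u_{n'}$. Exchanging these values affects only the sets $\Dc$ that contain exactly one of the two files. For a set $\Cc$ containing neither, replacing $n'$ by $n$ in the demand vectors shows that
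\[
\Pr[\Dc=\Cc\cup\{n\}]\ge\Pr[\Dc=\Cc\cup\{n'\}].
\]
The exchange swaps the values of $\Psi_\Dc$ on these two sets, and gives the smaller value to the more likely set.

Third, average the coordinates within each popularity class. This preserves their order. It does not increase $\Psi$, which is convex and invariant under permutations within a class.

The resulting vector is feasible for {\bf P3}. Ordering each $\Dc$ by decreasing file index gives $\Psi(\ubf)\ge\sum_n\Phi_n(u_n)$.
\end{IEEEproof}

\begin{Remark}
Each $\Phi_n$ is a maximum of $K$ affine functions, so {\bf P3} is an LP with $2N$ variables and $O(NK)$ constraints. For independent requests, $\omega_{n,i}$ is $K!$ times the coefficient of $y^{i-1}z^K$ in
\[
e^{(p_1+\cdots+p_{n-1})z}\,(e^{p_nz}-1)\prod_{j>n}\big(1+y(e^{p_jz}-1)\big).
\]
The coefficients can thus be computed with a number of operations polynomial in $N$ and $K$.
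\end{Remark}

\section{Memory-Rate Tradeoff Characterization}\label{sec:tradeoff}
In this section we match the schemes of Section~\ref{sec:delivery} with the bounds of Section~\ref{sec:converse}. We begin with the restricted placements of \cite{DD}, and then allow every uncoded placement.

\subsection{Popularity-First Placements}
A placement $\abf$ is popularity-first if $a_{n,l}\ge a_{n+1,l}$ for all $n<N$ and $l\ge1$. The bound {\bf P2} of \cite{DD} minimizes $\E[\sum_i\mu_{n_i,i}]$ over these placements, where $n_1<n_2<\cdots$ are the requested files.

\begin{corollary}\label{cor:P2}
For all $N$, $K$, $\pbf$ and $M$, the minimum average rate over popularity-first placements equals the value of {\bf P2}.
\end{corollary}
\begin{IEEEproof}
For this ordering every term of \eqref{eq:chain} is nonnegative, since the term $l=0$ vanishes. Theorem~\ref{thm:chain} achieves $\sum_i\mu_{n_i,i}$ for each demand, and \eqref{eq:peel} shows that no smaller rate is possible.
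\end{IEEEproof}

Thus the gap between the MCCS and {\bf P2} under redundant requests can be removed entirely by changing the delivery. This case uses only links with $l'=l$. The next result needs links between different levels.

\subsection{Arbitrary File Popularity}
Let $\ubf$ be feasible for {\bf P3}. For $\tau\in[0,1)$, put
\[
v_n(\tau)\triangleq\lfloor u_n+\tau\rfloor\le\lceil u_n\rceil<u_n+1.
\]
Divide $[0,1)$ into finitely many intervals on which all $v_n(\tau)$ are constant. Split every file into segments proportional to these intervals. In the segment that contains $\tau$, give file $n$ deficiency $v_n(\tau)$. We call this the \emph{staggered placement} for $\ubf$.

Since $\int_0^1v_n(\tau)\,d\tau=u_n$, every user caches exactly $M$ files' worth of bits. By the definition of $f_i$ between integers,
\begin{equation}\label{eq:round}
\int_0^1f_i(v_n(\tau))\,d\tau=f_i(u_n).
\end{equation}
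In each segment, the deficiencies have the same order as the $u_n$ and are constant on popularity classes. We deliver the segments separately.

\begin{theorem}\label{thm:main}
Consider independent requests with any $N$, $K$ and $\pbf$. If
\begin{equation}\label{eq:range}
0\le N-M\le\max\Big\{\frac12,\ 1-\frac{N-1}{K},\ \frac mK\Big\},
\end{equation}
then $R^*(M)=R_1(M)=R_3(M)$. The staggered placement for any minimizer of {\bf P3} is optimal among all uncoded placements.
\end{theorem}
\begin{IEEEproof}
Let $\ubf$ minimize {\bf P3}, and put $S=K(N-M)$. Fix a demand with requested files $n_1>\cdots>n_r$, and fix a segment. We verify \eqref{eq:pure}.

Let $v>v'\ge1$ be the deficiencies of $n_{i-1}$ and $n_i$. Write $u=u_{n_{i-1}}$ and $u'=u_{n_i}$. The files $n_1,\ldots,n_{i-1}$ are different and have coordinates at least $u$, so
\[
(i-1)u+u'\le S.
\]
By \eqref{eq:range}, one of three cases applies.
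\begin{itemize}
\item $S\le K/2$. Since $v\ge2$, we have $v\le2(v-1)<2u$. Hence $(i-1)v+v'<2S+1\le K+1$.
\item $S\le K-N+1$. Then $(i-1)v+v'<S+i\le K+1$.
\item $S\le m$. Then $u_N\le1$, so all deficiencies are at most $1$, and $v>v'\ge1$ cannot occur.
\end{itemize}
As $(i-1)v+v'$ is an integer, \eqref{eq:pure} holds.

By Lemma~\ref{lem:pure} and Theorem~\ref{thm:chain}, the segment is delivered at rate $\sum_if_i(v_{n_i}(\tau))$. By \eqref{eq:round}, the total rate is $\sum_if_i(u_{n_i})$, whose mean is $R_3(M)$. Lemmas~\ref{lem:P1} and~\ref{lem:P3} give $R^*(M)\ge R_1(M)\ge R_3(M)$, which completes the proof.
\end{IEEEproof}

\subsection{Any Number of Popularity Classes}
With large popularity classes, as in the multi-level model of \cite{HKD}, {\bf P3} describes a range of cache sizes proportional to the class sizes.

\begin{theorem}\label{thm:classes}
The following hold for any number of popularity classes and any $M\le N$.

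(a) For distinct requests, $R^*(M)=R_1(M)=R_3(M)$ if
\[
N-M\le\max\{m/2,\ \nu(1-1/K)\}.
\]

(b) For independent requests and any $K$, if $N-M\le m/2$, then
\[
R_3(M)\le R^*(M)\le(1+2/\nu)\,R_3(M).
\]
\end{theorem}
\begin{IEEEproof}
The lower bounds are Lemmas~\ref{lem:P1} and~\ref{lem:P3}. Use the staggered placement for a minimizer $\ubf$ of {\bf P3}. Consider two different deficiencies $v,v'$ in one segment.

If $N-M\le m/2$, then $u_N\le K/2$. All deficiencies are then at most $\lceil K/2\rceil$, so $v+v'\le K$.

Suppose instead that $N-M\le\nu(1-1/K)$. The two deficiencies come from different classes. Their coordinates $u,u'$ therefore satisfy $\nu(u+u')\le\nu(K-1)$, and $v+v'<u+u'+2\le K+1$.

In either case Lemma~\ref{lem:xor} applies to every segment. Order the users by decreasing $u_{d_k}$, breaking ties by user index, and let $s_1\ge\cdots\ge s_K$ be these values. By \eqref{eq:round}, we achieve the rate $\sum_{i=1}^Kf_i(s_i)$. For distinct requests its mean is $R_3(M)$, which proves (a).

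For (b), let $T=\sum_jf_j(u_{n_j})$, where $n_1>n_2>\cdots$ are the requested files. Then $\E[T]=R_3(M)$ and $T\ge f_1(s_1)$. Call a user a \emph{leader} if no earlier user requests the same file. The $j$th leader has value $u_{n_j}$ and position at least $j$. So the leaders contribute at most $T$ to the rate.

Condition on the popularity classes of all $K$ requests. This fixes the order of the users and all $s_i$, and leaves the requests independent and uniform within their classes. The user in position $i$ is then a non-leader with probability at most $(i-1)/\nu$.

For an integer $v\le\lceil K/2\rceil$ and $1\le j<K$, we have $(v-j)/(K-j)\le1/2$. Hence $f_i(s_i)\le2^{1-i}f_1(s_1)$. The mean contribution of the non-leaders is therefore at most
\[
\frac1\nu\sum_{i\ge1}(i-1)2^{1-i}\,\E[f_1(s_1)]\le\frac2\nu\,R_3(M),
\]
which proves (b).
\end{IEEEproof}

\subsection{Limitation of the Lower Bound}\label{sec:limit}
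For fixed $N$ and $K\to\infty$, the range \eqref{eq:range} tends to $M\ge N-1$. We show that, already for three files, this threshold for the tightness of {\bf P1} cannot be lowered. The proof applies submodularity, as in the index coding bounds of \cite{BKL}, to two users with the same request.

\begin{theorem}\label{thm:limit}
Consider independent requests with $N=3$, $p_1=p_2$ and $(1-p_3)^K=4/5$. For all sufficiently large $K$, we have $R^*(M)>R_1(M)$ at $M=2-4/K$.
\end{theorem}
\begin{IEEEproof}
Put $C=f_1(2)+f_2(2)+1/5$. File $3$ is requested with probability $1/5$, and the cache constraint is $\sum_n\E[U_n]\ge K+4$.

\emph{Step 1: A stronger converse.} Since the subfiles are independent and determine $X_\dbf$,
\[
h(\Ac)=\|\Ac\|-H(\Ac\mid X_\dbf,\Ac^c)/F.
\]
The conditional entropy is a constant minus $H(\Ac^c\mid X_\dbf)$, so $h$ is submodular.

Suppose that users $k$ and $k'$ request file $1$, and users $k_2$ and $k_3$ request files $2$ and $3$. Let $\Ac$ and $\tilde\Ac$ be the subfiles of files $2$ and $3$ that are not cached by $k$ and by $k'$, respectively. Apply \eqref{eq:peel} to the set of all subfiles, once for $k$ and once for $k'$, and add the results. Then use
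\[
h(\Ac)+h(\tilde\Ac)\ge h(\Ac\cup\tilde\Ac)+h(\Ac\cap\tilde\Ac).
\]
To the union, apply \eqref{eq:peel} for $k_2$ and then $k_3$. To the intersection, apply it for $k_3$ and then $k_2$. Averaged over permutations of the users, these contribute
\[
2\mu_{2,2}-\mu_{2,3}+2\mu_{3,3}-\mu_{3,4}\quad\text{and}\quad\mu_{3,3}+\mu_{2,4}.
\]
So the rate, averaged over these permutations, is at least
\begin{equation}\label{eq:new}
\mu_{1,1}+\mu_{2,2}-\tfrac12\mu_{2,3}+\tfrac12(3\mu_{3,3}-\mu_{3,4}).
\end{equation}

Let $q=1-\mu_{3,1}$. Let $Y$ count the users, among four chosen at random, that cache a random bit of file $3$. Then $\E[Y]=4q$, and the last term of \eqref{eq:new} equals
\[
\Pr[Y=0]+\tfrac38\Pr[Y=1]\ge1-\tfrac58\E[Y]=1-\tfrac52q.
\]

\emph{Step 2: A lower bound on $R^*$.} Except with probability exponentially small in $K$, files $1$ and $2$ are each requested at least twice. Use \eqref{eq:new} when file $3$ is requested, and the bound $\mu_{1,1}+\mu_{2,2}$ otherwise. Average each bound with its version in which files $1$ and $2$ are exchanged. Let $U$ equal $U_1$ or $U_2$ with equal probability, and put $G=f_1+f_2-f_3/10$. Uniformly over placements,
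\[
\E[R(\dbf)]\ge\E[G(U)]+\tfrac15-\tfrac q2-o(K^{-2}).
\]
For every integer $0\le v\le K$,
\[
G(v)\ge\frac vK+\frac{2(v-1)}{K(K-1)}.
\]
This is immediate for $v\le2$. For $v\ge3$ it follows from $f_3\le f_2$ and $0.9v\ge2$. The cache constraint gives $\E[U]\ge2+Kq/2$. Therefore $\E[G(U)]\ge f_1(2)+f_2(2)+q/2$, and
\begin{equation}\label{eq:true}
R^*(M)\ge C-o(K^{-2}).
\end{equation}

\emph{Step 3: An upper bound on $R_1$.} Put a fraction $1/K$ of file $3$ at level $1$ and the rest at level $0$. For files $1$ and $2$, put a fraction $1/(2K)$ at level $K-3$ and the rest at level $K-2$. Then $\sum_n\E[U_n]=K+4$ and $\mu_{3,i}=1-i/K^2$. For $n=1,2$,
\begin{align*}
\mu_{n,1}&=f_1(2)+1/(2K^2),\\
\mu_{n,2}&=f_2(2)+O(K^{-3}),\qquad\mu_{n,3}=O(K^{-4}).
\end{align*}
For large $K$, both $\mu_{1,1}-\mu_{1,2}$ and $\mu_{1,2}-\mu_{1,3}$ exceed $1/K^2$. So for $\Dc=\{1,2,3\}$, the maximum in {\bf P1} puts file $3$ last. Removing a file from $\Dc$ cannot increase the maximum. Hence
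\begin{align*}
R_1(M)&\le\mu_{1,1}+\mu_{2,2}+\tfrac15\big(1-3/K^2\big)\\
&=C-\frac1{10K^2}+O(K^{-3}).
\end{align*}
Comparing with \eqref{eq:true} proves the theorem.
\end{IEEEproof}

\section{Structure of the Optimal Placement}\label{sec:structure}
The optimized MCCS always has an optimal popularity-first placement with at most three file groups \cite{DDJ}. No such bound holds for the information-theoretic optimum. Here an optimal placement means a limit point of the vectors $\abf$ of schemes whose average rates tend to $R^*(M)$.

\begin{proposition}\label{prop:groups}
Fix $N\ge2$, and consider independent requests with $M=N-N(N+1)/(2K)$. For all sufficiently large $K$, there is a popularity distribution for which every optimal placement gives the $N$ files pairwise different amounts of memory.
\end{proposition}
\begin{IEEEproof}
Define
\[
c_n=\frac1N\sum_{j=n+1}^N\frac1{j-1},\qquad\gamma_n=\frac1N+\frac{b-(2n-1)c_n}{K},
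\]
where the constant $b$ makes $\sum_n\gamma_n=1$. For large $K$, define $\pbf$ by
\[
(p_1+\cdots+p_n)^K=\gamma_1+\cdots+\gamma_n.
\]
Then $\omega_{n,1}=\gamma_n$. As $K\to\infty$, we have $p_1\to1$ and $Kp_n\to\ln\frac n{n-1}$ for $n\ge2$. So the popularities are strictly decreasing for large $K$.

The request counts of files $2,\ldots,N$ converge to independent Poisson variables. In the limit, file $n$ is requested with probability $1/n$, independently of the others. It follows that $\omega_{n,2}\to c_n$. For each fixed integer $v\ge0$, \eqref{eq:f} now gives
\[
\Phi_n(v+1)-\Phi_n(v)=\frac{\gamma_N}K+\frac{(2v-2n+1)c_n}{K^2}+o(K^{-2}).
\]
For $n<N$ we have $c_n>0$, so the convex function $\Phi_n(u)-\gamma_Nu/K$ has its unique minimum at $u=n$ when $K$ is large. For $n=N$ this function is zero. Hence $(1,\ldots,N)$ is the only minimizer of $\sum_n\Phi_n(u_n)$ over $[0,K]^N$ subject to $\sum_nu_n\ge N(N+1)/2$. By Theorem~\ref{thm:main}, its value is $R^*(M)$.

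Take an optimal placement, and let $\ubf$ be the sorted vector of its means $\E[U_n]$. The proofs of Lemmas~\ref{lem:P1} and~\ref{lem:P3}, using only the sorting step of the latter, show that $\sum_n\Phi_n(u_n)\le R^*(M)$. Thus $\ubf=(1,\ldots,N)$, and the cached fractions $1-\E[U_n]/K$ are all different.
\end{IEEEproof}

For $N\ge4$, the optimized MCCS of \cite{DD,DDJ} is therefore strictly suboptimal on these instances, although {\bf P1} is tight.

\section{Conclusion}
For caching with uncoded placement, we determined the exact average rate for every number of files, every number of users and every file popularity when $N-M\le\max\{\frac12,1-\frac{N-1}K\}$. An optimal scheme uses a staggered placement and links the messages of consecutive files across subfile levels. When $m$ files share the lowest popularity and $N-M\le m/2$, the same formula is exact for distinct requests and within a factor $1+2/\nu$ for independent requests. For smaller caches the general tradeoff remains open, and Theorem~\ref{thm:limit} shows that it will require a converse stronger than {\bf P1}.

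\end{document}
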